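# Processing Directed Acyclic Graphs With Recursive Neural Networks of Minimal Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bianchini, Gori, and Scarselli proved that recursive neural networks which ignore the order of the children can approximate in probability every function on trees of outdegree $o$, with $O(o!\,o\log o)$ neurons in the transition network. This paper studies the least possible number of neurons, over all permutation invariant multilayer perceptrons. One neuron is enough for the logistic function and several other common activations. Piecewise polynomial activations of degree at least two need $\Theta(\log o)$ neurons. For piecewise linear activations, such as the rectifier, the answer also depends on the number $N$ of nodes. It is $\Theta(o\log o)$ when $o^4\le N\le o^{o\log o}$, and $\Theta(\sqrt{\log N})$ when $o$ is fixed. With the same activations, networks that sum the states of the children need $\Omega(N)$ neurons, even on binary trees.**

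***Index Terms*—Function approximation, lower bounds, permutation invariance, recursive neural networks, unordered trees.**

## I. Introduction

Molecules, logical terms, and many other objects are described by hierarchies in which the parts of an entity have no meaningful order. A *recursive neural network* [1] processes such a hierarchy by applying one transition network at every node, from the leaves upwards. Since the same weights serve the whole structure, it is natural to ask how small the transition network can be.

For ordered trees, universal approximation is due to Hammer [2]. Bianchini, Gori, and Scarselli [3] extended it to unordered trees by replicating each hidden unit once for every permutation of the children. Their transition network has $O(o!\,o\log o)$ neurons, where $o$ is the maximal outdegree.

Later work has mostly obtained invariance by summing the states [4], [5], and approximation in probability is known for graph neural networks with scalar states [6]. The strongest size bounds concern the separation of graphs by message passing. Amir *et al.* [7] and Bravo *et al.* [8] showed that one nonpolynomial analytic neuron per round is enough. Their arguments choose the weights of each round after the earlier rounds are fixed, which a recursive network cannot do, although [8] also states a version with a common weight. Khalife and Basu [9] separated trees of height two with a single shared neuron, and proved that no piecewise polynomial network of bounded size does so when the outdegree is unbounded. For the rectifier (ReLU), Aamand *et al.* [10] gave randomized networks of size polylogarithmic in the number of nodes, with fresh weights in each round and a small probability of failure on each graph, together with a logarithmic lower bound. All these size bounds concern sum aggregation.

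Here the transition may be *any* permutation invariant multilayer perceptron, with the same weights at every node. We reduce the count of [3] to one neuron for the usual sigmoids, and to $O(\log o)$ for every activation with nonzero curvature somewhere. The first of these results is a counterpart, for recursive networks, of [7]–[9].

The main contribution concerns piecewise linear activations. We show that the transition must have at least $\sqrt{o!}$ affine pieces for large $o$, so that the factorial of [3] survives through its logarithm. We also show that, for fixed $o$, the number of neurons needed for all trees with $N$ nodes is of exact order $\sqrt{\log N}$. This is doubly exponentially below what sum aggregation requires. To our knowledge, neither order of growth was known.

Section II fixes the notation, and Section III defines the quantity to be estimated. Section IV presents the architectures and the results, and Section V lists what remains open. The proofs are in the Appendix.

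## II. Notation

Trees are finite, rooted, and unordered, and isomorphic trees are identified. Each node $v$ has a label $\mathbf U_v$ in a finite set $L\subset\mathbb R^m$. For $o\ge2$ and $N\le\infty$, let $\mathcal T(o,N)$ be the set of trees with outdegree at most $o$ and at most $N$ nodes. A tree is *binary* if its outdegree is at most two. A recursive network gives the same output on a directed acyclic graph (DAG) with a supersource and on the tree obtained by unfolding it. As in [3], we therefore state the results for trees. For a DAG, $N$ counts the nodes of the unfolding.

Fix a label $u\in L$. The tree whose root has label $u$ and subtrees $T_1,\dots,T_j$ is written $[T_1,\dots,T_j]$. The single node with label $u$ is $\bullet$, and $S_i=[\bullet,\dots,\bullet]$ is the star with $i$ children, so that $S_0=\bullet$. Fix also an affine function $\ell:\mathbb R^m\to\mathbb R$ that maps $L$ injectively into $(0,1]$. We write $\ell_v=\ell(\mathbf U_v)$, and $\ell_T$ for the value at the root of $T$.

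The activation $\sigma:\mathbb R\to\mathbb R$ is always continuous and not a polynomial. It is *piecewise polynomial* if $\mathbb R$ splits into finitely many intervals on which $\sigma$ is a polynomial, and $k$ then denotes their number. It is *piecewise linear* if all these polynomials are affine.

We say that $\sigma$ has an *exponential tail* if $e^x$ is a locally uniform limit of functions $V\sigma(Ax+C)+D$. For the logistic, softplus, and SiLU functions, take $\sigma(x-s)/\sigma(-s)$ with $s\to\infty$. For GELU and the Gaussian distribution function, take $\sigma(x/s-s)/\sigma(-s)$. The hyperbolic tangent is a rescaled logistic function.

Logarithms are in base two, and $x_+=\max\{x,0\}$. Unless $o$ is said to be fixed, implied constants depend only on $\sigma$.

## III. Recursive Neural Networks for Unordered Trees

The state of a node $v$ with children $v_1,\dots,v_o$ is

$$\mathbf X_v=f(\mathbf X_{v_1},\dots,\mathbf X_{v_o},\mathbf U_v)\in\mathbb R^n,\tag{1}$$

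where a missing child has a fixed state $\mathbf X_{null}$. We call $f$ an *encoder* if it is a multilayer perceptron and

$$f(\mathbf X_1,\dots,\mathbf X_o,\mathbf U)=f(\mathbf X_{\pi(1)},\dots,\mathbf X_{\pi(o)},\mathbf U)\tag{2}$$

for all inputs and all permutations $\pi$. A multilayer perceptron has one or more hidden layers with activation $\sigma$, an affine output layer, and connections between consecutive layers. Its *size* is the number of hidden neurons. The depth, the dimension $n$, and the real weights are unrestricted. The shared-weight networks of [3] are encoders.

Let $\tilde f(G)$ be the state at the root of $G$. With a three-layered output network $g$, the model computes $h=g\circ\tilde f$. Define $Q_\sigma(o,N)$ as the least $q$ with the following property: for every $t:\mathcal T(o,N)\to\mathbb R^r$, every probability measure $P$ on $\mathcal T(o,N)$, and every $\varepsilon>0$, some encoder of size at most $q$ and some output network satisfy

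$$P\big(|h(G)-t(G)|\ge\varepsilon\big)\le\varepsilon.\tag{3}$$

In this notation, Theorem 3 of [3] and the count that follows it give $Q_\sigma(o,\infty)=O(o!\,o\log o)$ for the usual smooth sigmoids.

An encoder *separates* a set of trees if $\tilde f$ is injective on it. The following reduction is standard [2], [3].

*Lemma 1:* For finite $N$, $Q_\sigma(o,N)$ is the least size of an encoder that separates $\mathcal T(o,N)$. Moreover, $Q_\sigma(o,\infty)=\sup_{N<\infty}Q_\sigma(o,N)$.

## IV. Transition Networks of Minimal Size

### A. Three Network Architectures

*Example 1:* The hidden layer cannot be dispensed with. An affine $f$ that satisfies (2) depends on the children only through the sum of their states. Then $\tilde f(S_i)$ is affine in $i$, and the trees $[S_0,S_2]$ and $[S_1,S_1]$ receive the same state. Collisions in linear recursive networks are studied in [11].

We use three ways of avoiding collisions. All have a scalar state and $X_{null}=0$. The first two are

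$$X_v=\exp\Big(a\Big(\ell_v+\sum_iX_{v_i}\Big)\Big),\tag{4}$$

$$X_v=\Big(z^E+\ell_v+\sum_iX_{v_i}\Big)^E,\tag{5}$$

where $a,z$ are real parameters and $E$ is a power of two. Rule (4) orders the trees by their growth as $a\to\infty$, in the manner of Hardy's scales [12]. Rule (5) attaches a polynomial in $z$ to each tree, an idea used with a different polynomial in [13].

The third rule is designed for piecewise linear activations. Let $X_{(1)}\ge\dots\ge X_{(o)}$ be the sorted states of the children, put $X_{(0)}=\ell_v$, and set

$$\kappa=\max\big\{\lfloor X_{(1)}\rfloor,\ \lfloor X_{(2)}\rfloor+1\big\},\qquad X_v=\kappa+\sum_{i=0}^oa_{\kappa,i}X_{(i)}.\tag{6}$$

The coefficients $a_{j,i}$ are small and positive, so the integer part of a state is the classical Strahler number of the subtree [14]. This number is at most $\log(N+1)$. Hence only logarithmically many rows of coefficients are needed, whatever the height of the tree. They can be stored in the connections between two layers, which produces a square root.

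Sorting the states already occurs in the proof of [3, Theorem 3]. Storing a table between two layers is familiar from memorization results such as [15].

### B. Theoretical Results

For the usual sigmoids, the dependence on the outdegree disappears.

*Theorem 1:* If $\sigma$ has an exponential tail, then $Q_\sigma(o,N)=1$ for all $o$ and all $N\le\infty$. If $\sigma$ is also real analytic on $\mathbb R$, then for almost every $(V,A,\mathbf B,C,D)$ the rule

$$X_v=V\sigma\Big(A\sum_iX_{v_i}+\mathbf B\cdot\mathbf U_v+C\Big)+D\tag{7}$$

separates all trees, of every outdegree.

In the analytic case, then, one neuron with random weights serves all $t$, $P$, and $\varepsilon$ in (3). A much weaker hypothesis gives a logarithmic bound, which cannot be improved under that hypothesis alone.

*Theorem 2:* If $\sigma$ is twice continuously differentiable near a point where $\sigma''\neq0$, then

$$Q_\sigma(o,\infty)\le4\log(o+1)+6.$$

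If $\sigma$ is piecewise polynomial but not piecewise linear, then $Q_\sigma(o,N)=\Theta(\log o)$ for $o^4\le N\le\infty$.

The main result covers the rectifier, its leaky variants, and the saturated linear sigmoid.

*Theorem 3:* Let $\sigma$ be piecewise linear. There are constants $c,C>0$, depending only on $\sigma$, such that for all $o\ge2$ and all finite $N\ge o^4$,

$$c\Big(o\log o+\sqrt{\log N}\Big)\le Q_\sigma(o,N)\le C\Big(o\log o+\sqrt{o\log N}\Big).$$

In particular, $Q_\sigma(o,N)=\Theta(o\log o)$ for $o^4\le N\le o^{o\log o}$, and $Q_\sigma(o,N)=\Theta(\sqrt{\log N})$ for each fixed $o$.

It follows that no count depending on $o$ alone, including that of [3], extends to piecewise linear sigmoids.

### C. Some Remarks

Summing the states is optimal for the activations of Theorem 1, and optimal up to a constant for the piecewise polynomial ones of Theorem 2. It is far from optimal in Theorem 3.

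*Proposition 1:* Let $\sigma$ be piecewise linear. An encoder that depends on the children only through the sum of their states, and separates the binary trees with at most $N$ nodes, has size $\Omega(N)$.

Like the count in [3], the definition of $Q_\sigma$ asks for one size that works for every $\varepsilon$. The growth with $N$ persists at a fixed accuracy.

*Proposition 2:* Let $\sigma$ be piecewise linear. There is $c>0$ such that, for all sufficiently large $N$, there are a measure $P$ and a $\{0,1\}$-valued target $t$ on the binary trees with at most $N$ nodes for which (3) fails with $\varepsilon=1/3$, for every encoder of size at most $c\sqrt{\log N}$ and every output function $g$.

As in [3], only the transition network is counted. The output network depends on the target and may be large. Arithmetic is exact, so the lower bounds hold even with unlimited precision, while the upper bounds make no claim about precision or training.

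## V. Conclusion

The factorial number of neurons in [3] can be replaced by one, by $\Theta(\log o)$, or, over a wide range of tree sizes, by $\Theta(\log(o!))$, according to the activation. Piecewise linear networks must also grow with the trees, at the exact rate $\sqrt{\log N}$ for fixed outdegree.

Some questions remain. When both $o$ and $N$ grow and $N>o^{o\log o}$, the bounds of Theorem 3 differ by a factor of order at most $\sqrt o$. For activations such as the arctangent, our results only place $Q_\sigma(o,\infty)$ between one and $O(\log o)$. Finally, our constructions bypass the approximation of a generic invariant function, so they do not settle the question raised in [3] about the cost of that task.

## Appendix

### A. Proof of Lemma 1

Three-layered networks with a continuous nonpolynomial activation are uniformly dense in the continuous functions on any compact set [16]. Hence, if an encoder separates the finite set $\mathcal T(o,N)$, some $g$ gives $|h-t|<\varepsilon$ on all of it.

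Conversely, let $P$ be uniform, let $t$ be injective and integer-valued, and take $\varepsilon<\min\{1/2,1/|\mathcal T(o,N)|\}$. Then (3) forces $|h-t|<1/2$ everywhere, so $\tilde f$ is injective.

The last assertion holds because $Q_\sigma$ is nondecreasing in $N$, and every measure on $\mathcal T(o,\infty)$ gives mass at least $1-\varepsilon$ to some $\mathcal T(o,N)$ with $N$ finite. □

We will also use the following *stability* property. If transitions converge locally uniformly to a continuous transition, then the state of each tree converges, by induction on its height. Thus, if the limit separates a finite set of trees, so do all sufficiently close approximants.

### B. Proof of Theorem 1

Let $Z_T(a)$ be the state of $T$ under (4). Then $Z_T=e^{aW_T}$, where $W_T=\ell_T+\sum_RZ_R$ and $R$ runs over the subtrees at the children of the root. Since $W_T\ge\ell_T>0$, we have $Z_T\to\infty$ as $a\to\infty$.

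We claim that $Z_T/Z_{T'}$ tends to $0$ or to $\infty$ whenever $T\ne T'$, and argue by induction on the larger height. If the two roots have the same multiset of subtrees, their labels differ and $W_T-W_{T'}$ is a nonzero constant. Otherwise, $W_T-W_{T'}$ is a constant plus a nontrivial integer combination of functions $Z_R$, for distinct trees $R$ of smaller height. By induction one term dominates the others, so $W_T-W_{T'}\to\pm\infty$. In both cases the claim follows.

Therefore (4) separates any given finite set of trees when $a$ is large. By the exponential tail and stability, so does some instance of (7). Lemma 1 gives $Q_\sigma=1$.

If $\sigma$ is analytic, the difference between the states of two distinct trees is an analytic function of $(V,A,\mathbf B,C,D)$. We have just seen that it is not identically zero, so its zero set has measure zero. There are only countably many pairs of trees. □

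### C. Proof of Theorem 2

The next lemma is a known Wronskian argument, going back to Newman and Slater [17].

*Lemma 2:* If $g_1,\dots,g_s\in\mathbb C[z]$ are nonzero and pairwise nonproportional, and $E>s^2$, then $g_1^E,\dots,g_s^E$ are linearly independent.

*Proof:* Suppose not. Pass to a minimal dependent subfamily, still indexed by $1,\dots,s$, and divide it by its greatest common divisor. Let $\Delta\ge1$ be the largest degree and $\Sigma$ the sum of the degrees. By minimality, the Wronskians of any $s-1$ of the powers are nonzero constant multiples of one nonzero polynomial $W$. Omitting a polynomial of degree $\Delta$ gives $\deg W\le E(\Sigma-\Delta)$.

At any point $\zeta$, some $g_i$ does not vanish. Omitting it shows that $W$ vanishes at $\zeta$ to order at least $(E-s)\sum_j\operatorname{ord}_\zeta g_j$, because every derivative of $g_j^E$ of order at most $s$ is divisible by $g_j^{E-s}$. Hence $\deg W\ge(E-s)\Sigma$. The two bounds give $E\Delta\le s\Sigma\le s^2\Delta$, a contradiction. □

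*1) Upper bound.* Let $E$ be the least power of two greater than $(2o+2)^2$. Under (5), the state of $T$ is $Y_T(z)^E$, where

$$Y_T=z^E+\ell_T+\sum_RY_R^E.$$

We claim that $1$, $z$, and the $Y_T$ with $T\in\mathcal T(o,\infty)$ are pairwise nonproportional. Each $Y_T$ has nonnegative coefficients and degree at least $E$, which settles the pairs involving $1$ or $z$.

Suppose that $Y_T=\gamma Y_{T'}$, and use induction on the larger height. The equation is a linear relation among the $E$th powers of at most $2o+2$ pairwise nonproportional polynomials, namely $z$, $1$, and the $Y_R$. By Lemma 2 all its coefficients vanish. The coefficient of $z^E$ gives $\gamma=1$. The others show that the roots have equal labels and equal multisets of subtrees. Thus $T=T'$.

The polynomials $Y_T^E$ are therefore distinct, and some real $z$ makes (5) separate $\mathcal T(o,N)$ for a given finite $N$. If $\sigma''(x_0)\ne0$, then

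$$\frac{\sigma(x_0+\delta x)+\sigma(x_0-\delta x)-2\sigma(x_0)}{\delta^2\sigma''(x_0)}\longrightarrow x^2$$

locally uniformly as $\delta\to0$. So (5) is a locally uniform limit of encoders with $\log E$ layers of two neurons. Since $E\le8(o+1)^2$, stability and Lemma 1 give the bound. It applies to every piecewise polynomial $\sigma$ with a piece of degree at least two.

*2) Lower bound.* Let the pieces of $\sigma$ have degree at most $d$, and let an encoder of size $q$ separate $\mathcal T(o,o^4)$. In this and all later lower bounds the label is fixed to $u$ and omitted.

A *pattern* assigns to each hidden neuron one of the $k$ closed intervals on which $\sigma$ is a polynomial. Its *region* is the closed set of network inputs for which the argument of every neuron lies in the assigned interval. There are at most $k^q$ regions, and they cover the input space. On each of them $f$ agrees with a polynomial map of degree at most $d^q$.

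We may assume that $q<o-1$, and we first show that $f$ then depends only on $\sum_i\mathbf X_i$. Let $\mathcal K$ be the subspace of vectors $\xi$ such that $f(\mathbf X+s\xi)=f(\mathbf X)$ for all inputs $\mathbf X$ and all real $s$. It contains the kernel of the first weight matrix, so $\dim\mathcal K^\perp\le q$. By (2), $\mathcal K^\perp$ is closed under permutations of the $o$ blocks.

Suppose that a vector of $\mathcal K^\perp$ has two different blocks. Subtracting the vector with these blocks exchanged gives one with blocks $\eta\neq0$ and $-\eta$, and zeros elsewhere. Its permuted copies span a space of dimension $o-1>q$, which is impossible. Hence all vectors of $\mathcal K^\perp$ have equal blocks, and $\mathcal K$ contains every vector whose blocks sum to zero, as required.

For $1\le i\le o$, it follows that

$$\tilde f(S_i)=f(\mathbf Y_i,\dots,\mathbf Y_i),\qquad \mathbf Y_i=\frac{i\tilde f(\bullet)+(o-i)\mathbf X_{null}}{o}.$$

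Some region contains these inputs for a set $J$ of at least $o/k^q$ indices. On $J$, the state $\tilde f(S_i)$ is a polynomial in $i$ of degree at most $M=d^q$.

We finish with a pigeonhole argument of the kind used in [9]. For $I\subseteq J$, the tree $[S_i:i\in I]$ belongs to $\mathcal T(o,o^4)$. Its state is determined by the power sums $\sum_{i\in I}i^j$ for $0\le j\le M$, which jointly take at most $(o+1)^{(M+1)^2}$ values. The $2^{|J|}$ trees are separated, so

$$o\le k^q(d^q+1)^2\log(o+1).$$

Together with $q\ge1$, this gives $q=\Omega(\log o)$. □

### D. Proof of Theorem 3

The proof has four steps. The first two give the upper bound, and the last two give the two terms of the lower bound.

*1) Rule (6) separates $\mathcal T(o,N)$.* Let $K=\lfloor\log(N+1)\rfloor$, and let $\mathbb F_0$ be the field generated over $\mathbb Q$ by $\ell(L)$. Choose numbers

$$0<a_{j,i}<\frac1{2(o+1)(K+1)},\qquad 1\le j\le K,\quad 0\le i\le o,$$

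that are algebraically independent over $\mathbb F_0$. Let $\mathbb F_j=\mathbb F_{j-1}(a_{j,0},\dots,a_{j,o})$.

The Strahler number of a node is $\kappa=\max\{\kappa_1,\kappa_2+1\}$, where $\kappa_1\ge\kappa_2$ are the two largest numbers among its children and missing children count as zero. By induction, a tree with number $\kappa$ has at least $2^\kappa-1$ nodes, so $1\le\kappa\le K$. A second induction shows that its state lies in $(\kappa,\kappa+\frac12)\cap\mathbb F_\kappa$, and that the integer $\kappa$ in (6) is its Strahler number.

We prove by induction on $\kappa$ that the state determines the tree. Only the child with the largest state can have the same number as its parent. Thus the nodes with number $\kappa$ form a path $w_0,\dots,w_s$ starting at the root. Put $\lambda=a_{\kappa,1}$. Expanding (6) along this path gives

$$X_{w_0}=\sum_{j=0}^s\lambda^j\Big(\kappa+a_{\kappa,0}\,\ell_{w_j}+\sum_{i=2}^oa_{\kappa,i}X_{(i)}(w_j)\Big)+\lambda^{s+1}X_{(1)}(w_s).$$

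All the states on the right lie in $\mathbb F_{\kappa-1}$. So the right side is a polynomial over $\mathbb F_{\kappa-1}$ in the algebraically independent numbers $a_{\kappa,0},\dots,a_{\kappa,o}$, and its value determines its coefficients.

The coefficients of $\lambda^ja_{\kappa,0}$ are nonzero exactly for $j\le s$. They give $s$ and the labels on the path. The coefficients of $\lambda^ja_{\kappa,i}$ for $i\ge2$, and of $\lambda^{s+1}$, give the states of all children off the path. A zero state marks a missing child, and any other state determines its subtree by induction.

*2) Rule (6) is realized by a small encoder.* On a bounded range, one $\sigma$-neuron computes the identity, up to affine maps, by working inside a piece of nonzero slope. At a kink $x_0$ with slopes $s_-\neq s_+$, we have

$$\sigma(x_0+\delta x)=\sigma(x_0)+s_-\delta x+(s_+-s_-)\delta x_+$$

for bounded $x$ and small $\delta>0$. Hence two neurons in one layer compute $x_+$ on a bounded range.

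The function $\sigma(x+1)-\sigma(x)$ is bounded, and it is nonconstant because it has a kink at the last kink of $\sigma$. After affine rescaling, it gives a two-neuron function $\chi$ that is bounded on $\mathbb R$ and equals the identity on $[0,K+1]$. The first layer applies $\chi$ to each $X_{v_i}$ and to $\ell_v$. All later signals are then bounded, for all inputs. We may therefore describe the other layers by rectifiers and identity units, at the cost of a factor two.

- *Sorting.* There are sorting networks on $o$ inputs with $O(\log o)$ layers of disjoint comparators [18]. A comparator computes $y+(x-y)_+$ and $x-(x-y)_+$. Sorting thus costs $O(o\log o)$ neurons. The later layers read only the sorted values and the label, so (2) holds for all inputs.

- *Computing $\kappa$.* Suppose that $0\le x<2^{j+1}$ and that the fractional part of $x$ is at most $\frac12$. Then $(2x-2^{j+1}+1)_+-(2x-2^{j+1})_+$ is the indicator of $x\ge2^j$. Subtracting $2^j$ times this bit and repeating gives the binary digits of $\lfloor x\rfloor$. Let $p\ge1$ be the least power of two with $p\ge\sqrt{K/o}$. With $O(1+\log K)$ layers of constant width we obtain $\kappa$, and then the integers $\alpha,\beta$ with $\kappa=p\alpha+\beta$ and $0\le\beta<p$. Carrying the sorted values through these layers costs $O(o+o\log K)$ neurons.

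- *Reading the table.* One layer computes $|\beta-\beta'|$ for $0\le\beta'<p$ and $|\alpha-\alpha'|$ for $0\le\alpha'\le K/p$. The next two layers compute

$$Y_{i,\beta'}=\big(X_{(i)}-(K+1)|\beta-\beta'|\big)_+,\qquad 0\le i\le o,$$

$$Z_{\alpha'}=\Big(\sum_{i,\beta'}a_{p\alpha'+\beta',i}\,Y_{i,\beta'}-|\alpha-\alpha'|\Big)_+,$$

  where $a_{j,i}=0$ for $j\notin\{1,\dots,K\}$. These three layers, including the values carried through them, have $O(op+K/p)$ neurons.

At a node of a tree in $\mathcal T(o,N)$, $Y_{i,\beta'}$ equals $X_{(i)}$ if $\beta'=\beta$ and vanishes otherwise. The sum inside $Z_{\alpha'}$ therefore lies in $[0,\frac12)$, and $Z_{\alpha'}$ vanishes unless $\alpha'=\alpha$. So the output $\kappa+\sum_{\alpha'}Z_{\alpha'}$ is exactly (6).

Finally, $op+K/p=O(o+\sqrt{oK})$, and

$$o\log K=o\log o+o\log(K/o)\le o\log o+2\sqrt{oK}.$$

The total size is $O(o\log o+\sqrt{oK})$, and Lemma 1 gives the upper bound.

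*3) The size is $\Omega(o\log o)$.* Let $f$ be an encoder of size $q$. Let $\mathcal A$ be the set of affine maps that agree with $f$ on some nonempty open set, and put $\rho=|\mathcal A|$.

The regions defined in Appendix C are finitely many closed sets that cover the input space, so the union of their interiors is dense. It follows that $\rho\le k^q$ and, by continuity, that $f$ agrees at *every* point with some member of $\mathcal A$. By (2), $\mathcal A$ is closed under permutations of the $o$ arguments.

*Lemma 3:* For every $s\ge2$, there are $2s$ distinct binary trees $A_1,\dots,A_s,B_1,\dots,B_s$, each with $O(s\log(\rho s))$ nodes, and vectors $\mathbf a_i,\mathbf b_j$, such that

$$\tilde f([A_i,B_j])=\mathbf a_i+\mathbf b_j\qquad\text{for all }i,j.$$

*Proof:* Start from $[\bullet]$ and apply $j$ times either $T\mapsto[T]$ or $T\mapsto[T,\bullet]$. This gives $2^j$ distinct binary trees with at most $2j+2$ nodes. For a suitable $j=O(s\log(\rho s))$, select among them $\rho s$ *rows* and $(\rho s)^{s+1}$ other trees, the *columns*.

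We use the standard pigeonhole argument for monochromatic rectangles. Color the pair of a row $A$ and a column $B$ by a member of $\mathcal A$ that agrees with $f$ at $(\tilde f(A),\tilde f(B),\mathbf X_{null},\dots,\mathbf X_{null})$. In each column, some $s$ rows have the same color. There are at most $\rho(\rho s)^s$ choices of a color and $s$ rows, so some $s$ columns share one choice. A single affine map then computes all the $s^2$ states, which gives the stated form. □

Now suppose that $f$ separates $\mathcal T(o,o^4)$ and that $\rho^2<o!$. Apply Lemma 3 with $s=o$, and for each permutation $\pi$ let

$$G_\pi=\big[[A_1,B_{\pi(1)}],\dots,[A_o,B_{\pi(o)}]\big].$$

These $o!$ trees are distinct. They have $O(o^3\log o)$ nodes, so they belong to $\mathcal T(o,o^4)$ once $o$ exceeds an absolute constant $o_0$.

Write $\mathbf a=(\mathbf a_i)_i$, $\mathbf b=(\mathbf b_i)_i$, and $\mathbf b_\pi=(\mathbf b_{\pi(i)})_i$. For some $\Phi\in\mathcal A$,

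$$\tilde f(G_\pi)=\Phi(\mathbf a+\mathbf b_\pi)=\Phi(\mathbf a)-\Phi(0)+\Psi(\mathbf b),$$

where $\Psi\in\mathcal A$ is $\Phi$ with its arguments permuted by $\pi$. The right side takes at most $\rho^2<o!$ values, a contradiction.

Hence $k^q\ge\rho\ge\sqrt{o!}$ for $o>o_0$, and $q=\Omega(o\log o)$. For $o\le o_0$, the same estimate follows from $q\ge1$.

*4) The size is $\Omega(\sqrt{\log N})$.* Let $H=\lfloor\log N\rfloor-2$. Since $N\ge16$, we have $H\ge\frac14\log N$. Define

$$\mathcal F_0=\{\bullet,\ [\bullet],\ [\bullet,\bullet],\ [[\bullet]]\},\qquad\mathcal F_{j+1}=\{[T,T']:T,T'\in\mathcal F_j\}.$$

The trees of $\mathcal F_j$ have fewer than $2^{j+2}$ nodes. From $|\mathcal F_{j+1}|\ge|\mathcal F_j|^2/2$ we get $|\mathcal F_j|\ge2^{2^j+1}$. Choose $\mathcal F\subseteq\mathcal F_H$ with $|\mathcal F|=2^{2^H}$, and fix an order of the children in each of its trees.

Let the encoder have hidden layers of widths $q_1,\dots,q_d$, with sum $q$, and put $q_0=q_d$. The state of a node is a fixed affine function of the vector $\mathbf z\in\mathbb R^{q_d}$ of outputs of its last hidden layer. At a node with two children, the first hidden layer therefore receives $\mathbf W\mathbf z+\mathbf W'\mathbf z'+\mathbf c$, where $\mathbf W,\mathbf W'$ are fixed $q_1\times q_0$ matrices and $\mathbf c$ is a fixed vector. This eliminates the state dimension from the problem.

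Unfold the network over the top $H$ levels of a tree in $\mathcal F$. The result has $Hd$ layers, and its inputs are copies of the four vectors $\mathbf z$ that belong to $\mathcal F_0$. Each neuron acts through one of the $k$ affine pieces $x\mapsto\mu x+\nu$ of $\sigma$. At a kink, take the left piece. Each coordinate of $\mathbf z$ at the root is then a sum over the directed paths that end there, including the path of length zero. A path contributes the product of the following factors.

- One *source* factor. This is either an input coordinate or the term $\mu\cdot\text{bias}+\nu$ of the initial neuron. There are at most $(k+4)q$ choices.
- One factor $\mu\cdot\text{weight}$ for each edge. An edge that enters a copy of layer $l$ offers at most $p_l=2kq_{l-1}q_l$ choices of a piece and a weight, and a path has at most $H$ such edges.

The *type* of a path consists of its source choice and the multiset of its edge choices. Paths of one type contribute equally. We have

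$$\binom{H+p}{H}=\sum_j\binom Hj\binom pj\le\sum_j\frac{(Hp)^j}{j!^2}\le e^{2\sqrt{Hp}},$$

and $\sum_l\sqrt{q_{l-1}q_l}\le q$. Thus the number of types is at most

$$M=(k+4)q\prod_{l=1}^d\binom{H+p_l}{H}\le(k+4)q\,e^{2q\sqrt{2kH}}.$$

The *profile* of a tree lists the number of paths of each type that end at each root coordinate. Trees with equal profiles have equal states. A neuron has at most $2q$ predecessors, so each of these numbers is at most $(2q+1)^{Hq}$, and it takes at most $2^{2Hq^2}$ values. A profile has at most $qM$ entries. Therefore, for a constant $C_1\ge1$ depending only on $k$,

$$\#\{\text{profiles}\}\le2^{2Hq^3M}\le2^{2^{C_1q\sqrt H}}.\tag{8}$$

Separating $\mathcal F$ requires $2^{2^H}$ profiles, so $q\ge\sqrt H/C_1$. Steps 3 and 4, with Lemma 1, give the lower bound. □

### E. Proof of Proposition 1

Let the encoder have size $q$, and apply Lemma 3 with $s=2$. The binary trees

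$$[[A_1,B_1],[A_2,B_2]]\qquad\text{and}\qquad[[A_1,B_2],[A_2,B_1]]$$

are distinct and have $O(\log(2\rho))=O(q)$ nodes. In both, the states of the two children of the root sum to $\mathbf a_1+\mathbf a_2+\mathbf b_1+\mathbf b_2$. The trees receive the same state, so one of them has more than $N$ nodes. Hence $N=O(q)$. □

### F. Proof of Proposition 2

Keep the notation of Step 4. Let $P$ be uniform on $\mathcal F$, and consider all encoders of size $q\le\sqrt H/(2C_1)$. We use Warren's bound in the following form [19]: $s$ real polynomials of degree at most $\Delta\ge1$ in $w$ variables have at most $(22\Delta s)^w$ sign vectors in $\{-,0,+\}^s$.

Fix the layer widths, for which there are at most $2^{\sqrt H}$ choices. The unfolded networks depend on $w=O(q^2)$ real parameters, namely the weights, the biases, and the four input vectors. Process their $Hd$ layers in order, for all the trees of $\mathcal F$ at once.

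Once the pieces used in the earlier layers are fixed, the pieces used in the next layer are determined by the signs of at most $kq2^H|\mathcal F|$ polynomials in the parameters, of degree at most $Hq+1$. Hence the number of possible assignments of pieces to all neurons of all trees is at most

$$\big(22(Hq+1)kq2^H|\mathcal F|\big)^{wHq}=2^{O(Hq^32^H)}.$$

An assignment determines the profile of every tree. By (8), it partitions $\mathcal F$ into at most $2^{2^{H/2}}$ classes, and $h$ is constant on each class, whatever $g$ is. Thresholding $h$ at $1/2$ therefore produces, over all the encoders and output functions considered, at most $2^R$ Boolean functions on $\mathcal F$, where

$$R=2^{2^{H/2}}+O(H^{5/2}2^H).$$

The ratio $R/|\mathcal F|$ tends to zero, while a Hamming ball of radius $|\mathcal F|/3$ contains at most $2^{0.92|\mathcal F|}$ Boolean functions. For large $H$, some $t:\mathcal F\to\{0,1\}$ thus differs from every thresholded output on more than a third of $\mathcal F$. On these trees $|h-t|\ge1/2$, so (3) fails with $\varepsilon=1/3$. □
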